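# Efficient Learning of Noisy Deep Recurrent Gaussian Process Models without Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Recurrent Gaussian Processes (DRGPs) are usually trained on one recorded trajectory by solving a non-convex problem. Efficient methods with sharp guarantees for hidden states typically need an observability condition or queries to the system. In this paper we show that noise in the hidden layers makes both unnecessary. We consider stationary models with bounded Lipschitz layers, non-degenerate Gaussian noise, known output variance and independent uniform inputs in dimension $Q$. For sparse spectrum layers and every $\varepsilon>0$, one trajectory of length $T$ and $O(T^{1+\varepsilon})$ arithmetic operations give a predictor whose expected log loss exceeds that of the exact nonlinear filter by $O(T^{-1+\varepsilon})$. With one input lag and $\beta$ bounded input derivatives, the minimax exponent $2\beta/(2\beta+Q)$ is attained up to $\varepsilon$ in polynomial time. Depth and hidden dimension affect only the constants, which can be very large. The main tool is an observability inequality for hidden Markov chains whose transition densities are totally bounded and obey a two-sided envelope condition. Furthermore, if local pseudorandom generators with polynomial stretch exist, then without hidden noise no polynomial-time method attains any polynomial rate, already for contractive systems with three hidden states.

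**Keywords:** Deep Gaussian Process models, Recurrent models, Hidden Markov models, Observability, Spectral learning, Minimax rates

## 1 Introduction

The DRGPs of Mattos et al. (2016) and Föll et al. (2019) describe an input-output time series by a stack of noisy, hidden, nonlinear autoregressions. Föll and Steinwart (2019) gave PAC-Bayesian bounds for these models under a log likelihood loss. Their bounds use $N$ independent repetitions of the whole experiment. Their oracle inequality concerns the best variational distribution, and converges at rate $N^{-1/2}$ to a positive constant. This leaves a basic question open: can such a system be learned from one recording, at the best statistical rate, by an algorithm that provably runs in polynomial time?

The obstacle is the hidden state. The law of a window of $\alpha\log T$ observations, with $\alpha$ small, can be estimated at almost the best rate. Good prediction, however, needs a window of length $c_0\log T$ with $c_0$ large, and its law has too many degrees of freedom to be estimated directly. Spectral methods pass from short to long windows by inverting a Hankel operator. They therefore assume that its relevant singular values are not too small, which is a form of observability.

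We prove that no such assumption is needed when the hidden state is noisy. If a function of the state is visible in the infinite past, then a fraction $e^{-o(n)}$ of it is visible in the last $n$ observations, up to an error smaller than every exponential in $n$ (Theorem 1). Short windows thus determine the long ones in a stable way, and a convex program carries out the extrapolation (Theorem 2). This gives the optimal exponents for DRGPs with bounded layers and uniform inputs (Theorem 3). It also gives an almost parametric rate for uniformly positive hidden Markov models with continuous transitions on a compact state space and finite output (Theorem 4). Under a standard cryptographic assumption, the hidden noise cannot be removed (Theorem 5).

Our estimator is not the variational one. Our loss is the log likelihood of the observed outputs alone, whereas the loss of Föll and Steinwart also contains the hidden layers.

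## 2 Related Work on learning models with hidden state

For feed-forward deep Gaussian processes, Finocchio and Schmidt-Hieber (2023) and Castillo and Randrianarisoa (2024) prove posterior contraction rates, without bounds on the computation. For nonlinear dynamics, Mania et al. (2022) and Musavi et al. (2026) assume an observed state. Dogariu et al. (2025) treat hidden states, with a regret that depends on the conditioning of a linear observer.

For hidden Markov models, the spectral methods of Hsu et al. (2012) and Song et al. (2010) need rank and conditioning assumptions, and Golowich et al. (2022) assume observability. Mahajan et al. (2023), Liu and Moitra (2025) and Golowich et al. (2025) weaken or remove such conditions by querying the model. Some cost of generality is expected, because models with a growing number of states encode noisy parities (Mossel and Roch, 2006).

The closest results that need neither queries nor observability are the following two. Sharan et al. (2018) show that a window of length $\ell$ has average excess log loss $O(1/\ell)$, but learning it takes exponentially many samples in $\ell$. Han et al. (2024) attain the optimal risk for finitely many hidden states, in a time whose exponent grows with the number of states. To our knowledge, no earlier polynomial-time method attains the optimal exponent for nonparametric dynamics with a continuous hidden state, from passive data and without observability.

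Several of our tools are classical.

- Fitting a shift to Hankel data goes back to Ho and Kalman (1966), with a convex version in Balle et al. (2012). The existence of a bounded shift follows the argument of Douglas (1966).
- Finite models are determined by finite windows (Blackwell and Koopmans, 1957). Tensor squares give $L^2$ distances between automata (Cortes et al., 2007).
- Lemma 1 uses the Weinstein–Aronszajn determinant (Kato, 1966).
- Lemma 4 is a version of filter forgetting (Douc et al., 2009), proved here with duplicated variables as in Percus (1975).
- Theorem 5 combines the reduction scheme of Daniely and Vardi (2021) with the digit encoding of Siegelmann and Sontag (1995).

## 3 Prediction from one trajectory: Notation and Definitions

Let $(\mathsf H,\nu)$ and $(\mathsf O,\gamma)$ be standard Borel probability spaces, with $\mathsf O=\mathsf Y\times\mathsf O'$ and $\gamma=\gamma_{\mathsf Y}\otimes\gamma'$. The space $\mathsf O'$ may be a point. Densities and unmarked integrals refer to products of these measures.

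Let $Z_t=(h_t,o_t)$, $t\in\mathbb Z$, be a stationary Markov chain on $\mathsf Z=\mathsf H\times\mathsf O$, with transition density $\kappa(z,z')$ and stationary law $\pi$. Only $o_t$ is observed, and $y_t$ is its $\mathsf Y$-coordinate. We write $p_\ell(\cdot|z)$ for the density of $(o_1,\dots,o_\ell)$ given $Z_0=z$, and $p_\ell$ for the stationary one.

The data are $\mathbb D=(o_1,\dots,o_T)$. A *predictor* $\mathfrak f$ maps at most $T$ past observations to a density on $\mathsf Y$. Its risk on an independent trajectory is $\mathcal L(\mathfrak f)=\mathbf E[-\log\mathfrak f(y_1|o_{\le0})]$. Let $\mathcal L^*$ be the risk of the exact filter, which knows the model and the infinite past. Then
$$\mathcal L(\mathfrak f)-\mathcal L^*=\mathbf E\,\mathbf{KL}\big(p(\cdot|o_{\le0})\,\|\,\mathfrak f(\cdot|o_{\le0})\big).$$

Upper bounds on running time count arithmetic operations on real numbers. Values of basis functions and integrals over a single observation count as one operation. In our examples these integrals are finite sums, or products of one-dimensional integrals of piecewise polynomials against a uniform or Gaussian weight.

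The letter $C$ denotes constants that depend on the model class and on the accuracy parameters, but not on $T$ or on the member of the class.

## 4 The Deep Recurrent models

A DRGP with $L$ hidden layers and lags $H_h,H_x\ge1$ is given by
$$h_k^{(l)}=f^{(l)}(\mathbf x_k^{(l)})+\sigma_l\,\xi_k^{(l)},\qquad l=1,\dots,L+1,\qquad y_k=h_k^{(L+1)}.\tag{1}$$
The $\xi_k^{(l)}$ are independent standard Gaussians, $h_k^{(l)}\in\mathbb R^d$ for $l\le L$, $y_k\in\mathbb R$, and
$$\mathbf x_k^{(l)}=\begin{cases}(h^{(1)}_{k-1},\dots,h^{(1)}_{k-H_h},\ x_{k-1},\dots,x_{k-H_x}),&l=1,\\ (h^{(l)}_{k-1},\dots,h^{(l)}_{k-H_h},\ h^{(l-1)}_{k},\dots,h^{(l-1)}_{k-H_h+1}),&2\le l\le L,\\ (h^{(L)}_{k},\dots,h^{(L)}_{k-H_h+1}),&l=L+1.\end{cases}$$
The inputs $x_k$ are independent and uniform on $[0,1]^Q$, and independent of the noise. The learner sees the pairs $(x_k,y_k)$ and cannot choose the inputs. The layers are fixed unknown functions, and the process is stationary. The case $L=H_h=H_x=1$ is the usual nonlinear state-space model.

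Fix the architecture, noise levels $\sigma_l>0$, an integer $\beta\ge1$ and $B\ge1$. The class $\mathcal M(\beta,B)$ consists of the models (1) such that:

1. all layers are measurable and bounded by $B$;
2. the derivatives of $f^{(1)}$ in the inputs, up to total order $\beta H_x$, are continuous in the inputs and bounded by $B$;
3. all layers are $B$-Lipschitz, unless $L=H_h=H_x=1$, where no regularity in the hidden state is required.

Sparse spectrum layers $\sum_ja_j\cos(\langle z_j,\cdot\rangle+b_j)$ are bounded together with all their derivatives. So are Nyström mean functions for the squared exponential kernel. Models with such layers therefore lie, for every $\beta$, in $\mathcal M(\beta,B)$ for some $B$. We assume no contraction, observability or identifiability.

## 5 Risk Bounds for DRGPs

We first treat the general chain of Section 3, under the following assumptions.

**Assumption 1 (A1) [Envelope]:** There is a function $\Xi\ge1$ on $\mathsf Z$, with all moments finite under $\nu\otimes\gamma$, such that $1/\Xi(z')\le\kappa(z,z')\le\Xi(z')$ for all $z,z'$. We put $\bar\Xi(o)=\int\Xi(h,o)\,\nu(dh)$.

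**Assumption 2 (A2) [Total boundedness]:** For every $\eta>0$, the set $\{\kappa(z,\cdot):z\in\mathsf Z\}$ is covered by at most $\mathcal C(\eta)<\infty$ balls of radius $\eta$ in $L^1$.

**Assumption 3 (A3) [Regularity in the observations]:** There are an orthonormal basis $(e_i)$ of $L^2(\gamma)$, weights $w_i\ge1$, and constants $\tau>0$, $C_3\ge1$ such that
$$\sum_iw_i^{-\tau}\int e_i^2\,\bar\Xi\le C_3,\qquad\sum_{\mathbf i}w_{\mathbf i}\langle p_\ell,e_{\mathbf i}\rangle^2\le C_3^\ell\quad\text{for all }\ell\ge1.$$
Here $e_{\mathbf i}=e_{i_1}\otimes\dots\otimes e_{i_\ell}$ and $w_{\mathbf i}=w_{i_1}\cdots w_{i_\ell}$.

None of these says that the observations carry information about the state. For DRGPs, the hidden noise is what provides (A1) and (A2). Our structural result needs only these two assumptions (Proof in Appendix B).

**Theorem 1. (Automatic observability)** *Assume (A1) and (A2). For all $\eta,A>0$ there is a constant $C$, depending only on $\eta,A,\Xi$ and $\mathcal C$, such that for all $n\ge1$ and all bounded measurable $\varphi:\mathsf Z\to\mathbb R$,*
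$$\big\|\mathbf E[\varphi(Z_0)\,|\,o_{\le0}]\big\|_{L^2}^2\le C\Big(e^{\eta n}\big\|\mathbf E[\varphi(Z_0)\,|\,o_{-n+1},\dots,o_0]\big\|_{L^2}^2+e^{-An}\|\varphi\|_\infty^2\Big).$$

Filter forgetting gives this for one fixed, possibly tiny, value of $A$. The point is that $A$ is arbitrary. Hence $n=\alpha\log T$ makes the last term negligible for every $\alpha>0$.

**The algorithm.** It has constants $m\in\mathbb N$, $\alpha,c_0>0$, $\Lambda\ge1$, and a finite partition $\mathcal A$ of $\mathsf O$ into cells of positive measure (boxes, in the examples). Put
$$H=\lceil\alpha\log T\rceil,\qquad n=mH,\qquad G=(5\Lambda)^H,\qquad J=\min\{j:jn-m\ge c_0\log T\}.$$
A *block* consists of $m$ consecutive observations, and a *word* of $n$.

1. *Weight.* Let $q$ be the histogram density on $\mathcal A^m$ of the sliding blocks in $\mathbb D$. If a cell is empty, take $q=1$. Let $\mathcal W$ be the Hilbert space of functions of a word with $\|g\|^2=\int g^2/q^{\otimes H}$. Functions of $j$ words carry the norm of $\mathcal W^{\otimes j}$.
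2. *Short windows.* Let $I_\ell=\{(i_1,\dots,i_\ell):w_{\mathbf i}\le T^{1/(1+\tau)}\}$. For $\ell=2n,3n$ put $\hat p_\ell=\sum_{\mathbf i\in I_\ell}\hat c_{\mathbf i}e_{\mathbf i}$, where $\hat c_{\mathbf i}$ is the sliding average of $e_{\mathbf i}$ over $\mathbb D$. With $V=\operatorname{span}\{e_{\mathbf i}:\mathbf i\in I_n\}\subset\mathcal W$, we have $\hat p_{jn}\in V^{\otimes j}$.
3. *Shift.* Up to an additive error $T^{-2}\|\hat p_{2n}\|$, let $\hat S$ solve the convex problem
$$\min\big\{\|\hat p_{3n}-(I\otimes S)\hat p_{2n}\|\ :\ S:V\to V\otimes V\text{ linear},\ \|S\|_{\rm op}\le G\big\}.\tag{2}$$
4. *Extrapolation.* Put $\tilde p_2=\hat p_{2n}$ and $\tilde p_{j+1}=(I^{\otimes(j-1)}\otimes\hat S)\tilde p_j$ for $2\le j<J$. Thus $\tilde p_J$ estimates $p_{Jn}$.
5. *Conditioning.* Insert the last $Jn-m$ observations $u$ as the first arguments of $\tilde p_J$. Integrate out all remaining variables except the next output $y$, and call the result $g(u,y)$. Return
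$$\hat{\mathfrak f}(y|u)=\Big(1-\frac1T\Big)\frac{g_+(u,y)}{\int g_+(u,\cdot)}+\frac1T.$$
The fraction is read as $1$ if its denominator vanishes. If $T$ is too small for these steps to be defined, return $\hat{\mathfrak f}=1$.

The next theorem is our main result (Proof in Appendix C).

**Theorem 2. (Oracle-type inequality in polynomial time)** *Assume (A1)–(A3) and let $\varepsilon>0$. The constants of the algorithm can be chosen, depending only on $\varepsilon$ and the quantities in (A1) and (A3), such that for all $T\ge2$,*
$$\mathbf E_{\mathbb D}\big[\mathcal L(\hat{\mathfrak f})\big]-\mathcal L^*\le C\,T^{-\frac1{1+\tau}+\varepsilon}.$$
*With $N=T^{\frac\tau{1+\tau}+\varepsilon}$, training takes $O(TN+N^c)$ operations and one prediction takes $O(N^c)$, where $c$ is an absolute constant.*

The exponent depends only on the regularity in the observed variables. We give two applications (Proofs in Appendix D).

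**Theorem 3. (Rates for the DRGPs (1))** *For every $\varepsilon>0$ there is a polynomial-time learner, tuned to the class $\mathcal M(\beta,B)$, with*
$$\sup_{\mathcal M(\beta,B)}\Big(\mathbf E_{\mathbb D}\big[\mathcal L(\hat{\mathfrak f})\big]-\mathcal L^*\Big)\le C\,T^{-\frac{2\beta}{2\beta+Q}+\varepsilon}.$$
*The degree of the polynomial is bounded by an absolute constant. If $\beta$ is large enough in terms of $\varepsilon$ and $Q$, the excess risk is $O(T^{-1+\varepsilon})$ and training takes $O(T^{1+\varepsilon})$ operations. This case covers sparse spectrum layers and squared exponential Nyström mean functions.*

*Conversely, there is $c'>0$ such that for every learner the supremum is at least $c'/T$. If $H_x=1$, it is at least $c'T^{-2\beta/(2\beta+Q)}$.*

The bound extends to simulation. Feed the predictor an observed past, $\mathsf K$ new inputs and its own sampled outputs. By the chain rule, the expected divergence $\mathbf{KL}$ from the true conditional law of the $\mathsf K$ outputs to the simulated one is $\mathsf K$ times the excess risk.

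**Theorem 4. (Hidden Markov models with continuous state)** *Fix a compact metric probability space $(\mathsf H,\nu)$, a finite alphabet, $B\ge1$ and a modulus of continuity. Consider the stationary hidden Markov models whose emission probabilities are at least $1/B$, and whose transition density $t(h,h')$ lies in $[1/B,B]$ and has this modulus in $h$. For every $\varepsilon>0$, an expected excess risk $O(T^{-1+\varepsilon})$ is attained uniformly over this class with $O(T^{1+\varepsilon})$ operations.*

The metric entropy of the transition densities in Theorem 4 can grow arbitrarily fast, and yet the exponent is the parametric one.

### 5.1 The case without hidden noise

We use Assumption 2.1 of Daniely and Vardi (2021).

**Assumption 4 (A4) [Local pseudorandom generators]:** For every $s>1$ there are $\ell$ and $P:\{0,1\}^\ell\to\{0,1\}$ with the following property. Draw $N^s$ independent uniform ordered $\ell$-tuples of distinct elements of $\{1,\dots,N\}$, and a uniform secret $z\in\{0,1\}^N$. Given the tuples, no probabilistic polynomial-time algorithm distinguishes their labels $P(z_{i_1},\dots,z_{i_\ell})$ from independent fair bits with advantage above $1/3$.

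**Theorem 5. (Hidden noise is necessary)** *Assume (A4). For every integer $\beta\ge1$ there is $B$ such that the following holds. Consider the models (1) with $L=H_h=H_x=Q=1$, $d=3$, $\sigma_1=0$ and $\sigma_2=1$. Let the layers and their derivatives up to order $\beta$ be bounded by $B$, and let $f^{(1)}$ be a $\frac12$-contraction in the hidden state. Then for no $a>0$ does a polynomial-time learner have expected excess risk $O(T^{-a})$ uniformly over this class.*

Here time is measured in bit operations. It includes computing the predicted probability of $\{y>0\}$ to inverse polynomial accuracy. The proof is in Appendix E. By Theorem 3, the same layers with any fixed $\sigma_1>0$ are learnable at rate $T^{-2\beta/(2\beta+1)+\varepsilon}$.

## 6 Conclusion

We have shown that DRGPs with bounded, regular layers and hidden Gaussian noise can be learned in polynomial time from one trajectory with independent uniform inputs. No observability is needed. The exponent is optimal up to $\varepsilon$ for smooth layers, and for finite smoothness with one input lag. Under (A4), this fails without hidden noise.

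These are statements about exponents. The constants deteriorate quickly with the dimension, with small noise and with small $\varepsilon$, and we make no claim about practical sample sizes. Whether an efficient method for maximizing the variational bound attains the same rates remains open.

# Appendix

Appendix A contains four lemmas. Theorem 1 is proved in Appendix B, Theorem 2 in Appendix C, Theorems 3 and 4 in Appendix D, and Theorem 5 in Appendix E. We write $\Xi_\ell=\bar\Xi^{\otimes\ell}$. By (A1) and Jensen's inequality, $p_\ell(\cdot|z)$ and $p_\ell$ lie between $1/\Xi_\ell$ and $\Xi_\ell$.

## A Lemmas on extrapolation and forgetting

**Lemma 1. (Scalar extrapolation)** *Let $\Phi=F+R$ be an operator on a complex Banach space, with $\|\Phi\|\le1$, $\operatorname{rank}F\le r$ and $\|R\|\le\epsilon\le1/4$. Let $a_j=\lambda(\Phi^jb)$ for a vector $b$ and a bounded functional $\lambda$. Then for all $k,H\ge0$,*
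$$|a_k|\le C(r,\epsilon)\,4^k\Big(\max_{j\le H}|a_j|+\epsilon^H\|\lambda\|\,\|b\|\Big).$$

**Proof.** Normalize $\|\lambda\|=\|b\|=1$ and write $a_*=\max_{j\le H}|a_j|$. For $|\zeta|<1/\epsilon$ put $\Gamma(\zeta)=\zeta F(I-\zeta R)^{-1}$, so that
$$I-\zeta\Phi=(I-\Gamma)(I-\zeta R).$$
Let $\Gamma_0$ be the restriction of $\Gamma$ to the range of $F$, and $D(\zeta)=\det(I-\Gamma_0)$. Where $D\ne0$, we have $(I-\Gamma)^{-1}=I+(I-\Gamma_0)^{-1}\Gamma$. Hence
$$Y(\zeta)=\lambda\Big((I-\zeta R)^{-1}\big(D\,I+\operatorname{adj}(I-\Gamma_0)\,\Gamma\big)b\Big)$$
is holomorphic for $|\zeta|<1/\epsilon$, and equals $D(\zeta)\sum_ja_j\zeta^j$ for $|\zeta|<1$.

On the disc $|\zeta|\le1/(2\epsilon)$ we have $\|(I-\zeta R)^{-1}\|\le2$ and $\|\Gamma\|\le2/\epsilon$. By Cayley–Hamilton, the adjugate is a polynomial in $\Gamma_0$ whose coefficients are polynomials in the eigenvalues. So $|D|$ and $|Y|$ are bounded on this disc by some $C_1=C_1(r,\epsilon)$. Their Taylor coefficients therefore satisfy $|D_j|,|Y_j|\le C_1(2\epsilon)^j$.

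For $j\le H$ we also have $|Y_j|=|\sum_iD_ia_{j-i}|\le2C_1a_*$. Using this bound for $j\le H$ and the previous one for $j>H$ gives $|Y|\le3C_1(a_*+\epsilon^H)$ on the circle $|\zeta|=1/4$. On this circle $\|\Gamma\|\le\frac14\cdot\frac54\cdot\frac{16}{15}=\frac13$, so $|D|\ge(2/3)^r$. Cauchy's estimate for $Y/D$ proves the claim. ∎

For a block $\omega=(o_1,\dots,o_m)$ define the positive kernel
$$(M(\omega)\varphi)(z_0)=\int\varphi(z_m)\prod_{t=1}^m\kappa(z_{t-1},z_t)\,\nu(dh_1)\cdots\nu(dh_m),\qquad z_t=(h_t,o_t).$$
Then $M(\omega)1=p_m(\omega|\cdot)$. For several blocks, $M(\omega_{1:j})=M(\omega_1)\cdots M(\omega_j)$.

Let $q$ be a probability density on $\mathsf O^m$. Let $s$ be a signed measure on $\mathsf Z$ with total variation norm $|s|<\infty$, and let $\varphi$ be a bounded measurable map from $\mathsf Z$ to a separable real Hilbert space. Put
$$\mathcal E_j(s,\varphi)=\int\frac{\|sM(\omega_{1:j})\varphi\|^2}{q^{\otimes j}(\omega_{1:j})}.$$

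**Lemma 2. (Extrapolation of window norms)** *Assume (A1), (A2), $\int q^{-4}\le C'$ and*
$$\sup_z\int p_m(\cdot|z)^2/q\le\Lambda.\tag{3}$$
*Let $s=\pi$ or $\varphi=1$. Then for every $\epsilon\in(0,1/4]$ and all $k,H\ge0$,*
$$\mathcal E_k(s,\varphi)\le C\,(4\Lambda)^k\Big(\mathcal E_H(s,\varphi)+\epsilon^H|s|^2\|\varphi\|_\infty^2\Big),$$
*where $C$ depends only on $\epsilon,m,C',\Xi$ and $\mathcal C$. Moreover, $\int p_{km}(\cdot|z)^2/q^{\otimes k}\le\Lambda^k$ for all $z$.*

**Proof.** On the bounded measurable functions on $\mathsf Z^2$, consider the operator
$$\Phi=\int\frac{M(\omega)\otimes M(\omega)}{q(\omega)}\,\gamma^m(d\omega).$$
By Cauchy–Schwarz and (3), $\|\Phi\|\le\Lambda$, and $\Lambda\ge1$. The last claim follows, since the integral there equals $(\Phi^k1)(z,z)$. With $U(z,z')=\langle\varphi(z),\varphi(z')\rangle$ we have $\mathcal E_j=(s\otimes s)(\Phi^jU)$.

Next we approximate $\Phi$ by finite rank. Suppose $\|\kappa(z,\cdot)-\kappa(\bar z,\cdot)\|_1\le\eta$. Let $\Delta(\omega)$ be the total variation norm of $M(\omega)(z,\cdot)-M(\omega)(\bar z,\cdot)$. Then $\int\Delta\le\eta$ and $\Delta\le2\Xi_m$. For $\|U'\|_\infty\le1$ and every $z'$,
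$$|\Phi U'(z,z')-\Phi U'(\bar z,z')|\le\int\frac{\Delta\,\Xi_m}q\le\sqrt\eta\,\Big(2\int\Xi_m^3q^{-2}\Big)^{1/2}\le C\sqrt\eta.$$
The same holds in the second argument. By (A2) we can choose $z\mapsto\bar z$ measurably with at most $\mathcal C(\eta/2)$ values. The operator $FU'(z,z')=\Phi U'(\bar z,\bar z')$ then has rank at most $\mathcal C(\eta/2)^2$, and $\|\Phi-F\|\le\epsilon$ for small $\eta$. Lemma 1, applied to $\Phi/\Lambda$, gives the claim with $\max_{j\le H}\mathcal E_j$ in place of $\mathcal E_H$.

Finally, $\int M(\omega)\,\gamma^m(d\omega)$ is the $m$-step transition kernel, which fixes $\pi$ and $1$. So $sM(\omega_{1:j})\varphi$ arises from the expression with $j+1$ blocks by integrating out the first block if $s=\pi$, or the last block if $\varphi=1$. Since $\|\int g\|^2\le\int\|g\|^2/q$, we get $\mathcal E_j\le\mathcal E_{j+1}$. ∎

The next lemma shows that the growth factor per block does not depend on the block length. The growth per observation can therefore be made arbitrarily small.

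**Lemma 3. (Blocks are nearly independent)** *Assume (A1), let $\theta\ge1$ and put $\Lambda_\theta=\int\Xi^{2\theta+1}$. For all $m$, all $z$ and both signs,*
$$\int p_m(\cdot|z)^{1\pm\theta}\,p_m^{\mp\theta}\le\Lambda_\theta.$$
*Moreover, if a positive density $q$ satisfies $\sup_z\int p_m(\cdot|z)^{1\pm\theta}q^{\mp\theta}\le\Lambda$ for one sign, then $\mathbf E\big[(p_{jm}/q^{\otimes j})^{\pm\theta}\big]\le\Lambda^j$ for that sign and all $j$.*

**Proof.** The functions $t\mapsto t^{1\pm\theta}$ are convex. The density of $Z_1$ lies between $1/\Xi$ and $\Xi$, both given $Z_0=z$ and in the stationary case. In both cases the block is generated from $Z_1$ by the same Markov kernel. The first claim is thus the data processing inequality for $f$-divergences.

Given the earlier blocks, the density of the next block is a mixture of the $p_m(\cdot|z)$. By convexity it obeys the assumed bound. Integrating the blocks from last to first gives the second claim. ∎

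**Lemma 4. (Forgetting)** *Under (A1) there are $C,c_1>0$, depending only on $\Xi$, such that for all bounded measurable $b$ and all $k\ge1$,*
$$\mathbf E\big|\mathbf E[b(Z_k)|o_{\le k}]-\mathbf E[b(Z_k)|o_1,\dots,o_k]\big|\le Ce^{-c_1k}\|b\|_\infty.$$

**Proof.** Let $\|b\|_\infty=1$, $\mathcal O=(o_1,\dots,o_k)$ and $\tilde b=\mathbf E[b(Z_k)|h_1,\mathcal O]$. By the Markov property, $\tilde b$ is unchanged if we also condition on $Z_{\le0}$. By Jensen's inequality, the left side is at most
$$\mathbf E\big|\tilde b-\mathbf E[\tilde b|\mathcal O]\big|=\mathbf E\big[\operatorname{Cov}(a,b(Z_k)\,|\,\mathcal O)\big],\qquad a=\operatorname{sign}\big(\tilde b-\mathbf E[\tilde b|\mathcal O]\big).$$
For fixed $\mathcal O$, the variable $a$ is a function of $h_1$.

Given $\mathcal O$, draw an independent copy $Z'_t=(h'_t,o_t)$ of the path. Twice the covariance is the conditional mean of
$$X=\big(a(h_1)-a(h_1')\big)\big(b(Z_k)-b(Z_k')\big).$$
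The joint conditional density of the two paths is proportional to $\pi(z_1)\pi(z_1')\prod_{t=2}^kW_t$. Here and below
$$W_t=\kappa(z_{t-1},z_t)\kappa(z'_{t-1},z'_t),\qquad W_t'=\kappa(z_{t-1},z'_t)\kappa(z'_{t-1},z_t).$$
For signs $\varsigma_1,\dots,\varsigma_k$, exchange $h_t$ and $h_t'$ wherever $\varsigma_t=-1$. This preserves the reference measure and multiplies $X$ by $\varsigma_1\varsigma_k=\prod_t\varsigma_{t-1}\varsigma_t$. It replaces $W_t$ by $W_t'$ wherever $\varsigma_{t-1}\ne\varsigma_t$.

Averaging over the signs turns $X\prod W_t$ into $X\prod\frac12(W_t-W_t')$, and turns $\prod W_t$ into $\prod\frac12(W_t+W_t')$. The ratios $|W_t-W_t'|/(W_t+W_t')$ are invariant under the exchanges, and $|X|\le4$. Therefore
$$|\operatorname{Cov}(a,b(Z_k)|\mathcal O)|\le2\,\mathbf E\Big[\prod_{t=2}^k\frac{|W_t-W_t'|}{W_t+W_t'}\,\Big|\,\mathcal O\Big]\le2\,\mathbf E\Big[\prod_{t=2}^k\big(1-(\Xi(Z_t)\Xi(Z_t'))^{-2}\big)\,\Big|\,\mathcal O\Big].$$

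Choose $r>1$ with $\int_{\Xi>r}\Xi\le4^{-4}$. Unconditionally, each copy has the law of the chain, so $\Xi(Z_t)>r$ has probability at most $4^{-4}$ given that copy's past. By a union bound over subsets of times, this occurs at $(k-1)/4$ or more of the times $2,\dots,k$ with probability at most $2^{-(k-1)}$. The expected product is thus at most $2\cdot2^{-(k-1)}+(1-r^{-4})^{(k-1)/2}$. ∎

## B Proof of Theorem 1

Let $\|\varphi\|_\infty=1$, and let $\varphi_\ell$ be the conditional mean of $\varphi(Z_0)$ given the last $\ell\le\infty$ observations. Put $\theta=5+A/\eta$ and $\Lambda=\Lambda_\theta$. For a block length $m$ put
$$q=p_m,\qquad H=\lfloor n/m\rfloor,\qquad k=\lceil An/(c_1m)\rceil.$$
Since $\Lambda$ does not depend on $m$, we can fix $m$ so large that $(4\Lambda)^k\le Ce^{\eta n}$ and $\Lambda^H\le e^{\eta n}$ for all $n$. Then fix $\epsilon$ so small that $\epsilon^H\le Ce^{-(A+2\eta)n}$. Lemma 2 applies, because $\Lambda_1\le\Lambda$ and $\int q^{-4}\le\int\Xi_m^4$.

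Let $\rho_j=p_{jm}/q^{\otimes j}$, evaluated at the last $j$ blocks. Then $\mathcal E_j(\pi,\varphi)=\mathbf E[\rho_j\varphi_{jm}^2]$, and $\mathbf E\rho_j^{\pm\theta}\le\Lambda^j$ by Lemma 3. Splitting at $\rho_k=e^{-\eta n}$ and at $\rho_H=e^{\eta n}$ gives
$$\mathbf E\varphi_{km}^2\le e^{\eta n}\mathcal E_k+\Lambda^ke^{-\theta\eta n},\qquad\mathcal E_H\le e^{\eta n}\,\mathbf E\varphi_n^2+\Lambda^He^{-(\theta-1)\eta n}.$$
The second bound uses $\mathbf E\varphi_{Hm}^2\le\mathbf E\varphi_n^2$. Lemma 2 and Lemma 4 give
$$\mathcal E_k\le Ce^{\eta n}\big(\mathcal E_H+e^{-(A+2\eta)n}\big),\qquad\mathbf E\varphi_\infty^2=\mathbf E\varphi_{km}^2+\mathbf E(\varphi_\infty-\varphi_{km})^2\le\mathbf E\varphi_{km}^2+Ce^{-An}.$$
Together, $\mathbf E\varphi_\infty^2\le C(e^{3\eta n}\mathbf E\varphi_n^2+e^{-An})$. Replacing $\eta$ by $\eta/3$ finishes the proof. ∎

## C Proof of Theorem 2

Let $\varepsilon<1$. We prove the risk bound with $6\varepsilon$ in place of $\varepsilon$.

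Put $\Xi_{\mathsf Y}=\int\bar\Xi\,d\gamma'$. Every true predictive density lies between $1/\Xi_{\mathsf Y}$ and $\Xi_{\mathsf Y}$, and $\hat{\mathfrak f}\ge1/T$. So the excess risk is always at most $C\log T$, and we may assume that $T$ is large.

Since $\kappa\ge1/\Xi$, the chain is $\phi$-mixing with $\phi(j)\le(1-\int1/\Xi)^j$. By Ibragimov (1962), variables at time distance $j$ satisfy $|\operatorname{Cov}(X,X')|\le2\phi(j)^{1/2}\|X\|_2\|X'\|_2$. Hence, for a function $b$ of $\ell\le T/2$ consecutive observations,
$$\operatorname{Var}(\text{sliding average of }b)\le C\ell\,\mathbf E[b^2]/T.\tag{4}$$

**Step 1: the constants and the weight.** Put $\theta=2/\varepsilon$, $\Lambda=4^\theta\Lambda_\theta+1$ and $c_0=1/c_1$. Fix $m$ with $(5\Lambda)^{2c_0/m}\le e^\varepsilon$.

Let $\bar q$ be the average of $p_m$ over the cells of $\mathcal A^m$. Call the data *regular* if no cell is empty and $\bar q/2\le q\le2\bar q$. We claim that for a fine enough partition, regular data satisfy (3) and
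$$\sup_z\int p_m(\cdot|z)^{1-\theta}q^\theta\le\Lambda.\tag{5}$$

Let $\mathcal D=\{\bar q/p_m\notin[1/2,2]\}$. By Lemma 3, the parts of both integrals outside $\mathcal D$ are at most $4^\theta\Lambda_\theta$. By Jensen's inequality, the positive and negative moments of $\bar q$ are bounded in terms of those of $\Xi_m$. By Cauchy–Schwarz, the parts over $\mathcal D$ are then at most $C\gamma^m(\mathcal D)^{1/2}$, with $C$ independent of $\mathcal A$. Moreover,
$$\gamma^m(\mathcal D)\le2\int|\bar q-p_m|\,\Xi_m\le C\|\bar q-p_m\|_{L^2}.$$
By (A3), $p_m$ ranges over a relatively compact subset of $L^2$. The last norm is therefore uniformly small for a fine partition, which proves the claim.

Fix such a partition. Its cells have probabilities bounded below by (A1). By (4) and Chebyshev's inequality, the data are regular with probability at least $1-C/T$. For regular data, $1/C_q\le q\le C_q$ with a constant $C_q\ge1$.

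Finally, fix $\alpha$ so small that, for large $T$, both $4n\le c_0\log T$ and $n(C_qC_3^m)^{3H}\le T^\varepsilon$. Then $Jn\le2c_0\log T$. So $4\le J\le C$, and by the choice of $m$,
$$G^J=(5\Lambda)^{Jn/m}\le T^\varepsilon.\tag{6}$$

From now on the data are regular. Apply Lemma 2 with $\epsilon=\min(1/4,e^{-6/\alpha})$. For large $T$ its constant is below $(5/4)^H$. Hence, for $j\ge1$ and for $s=\pi$ or $\varphi=1$,
$$\mathcal E_{jH}(s,\varphi)\le G^j\big(\mathcal E_H(s,\varphi)+T^{-6}|s|^2\|\varphi\|_\infty^2\big).\tag{7}$$
The lemma also gives $\|p_{jn}(\cdot|z)\|^2\le G^j$, and thus $\|p_{jn}\|^2\le G^j$.

**Step 2: short windows.** Since $\Xi_\ell\ge1$, (A3) gives
$$|I_\ell|\le\sum_{\mathbf i\in I_\ell}\int e_{\mathbf i}^2\,\Xi_\ell\le C_3^\ell\,T^{\tau/(1+\tau)}.$$
In particular $|I_\ell|\le N/n$ for $\ell\le3n$, and $\dim V\le N\le T^2$.

In $L^2(\gamma^\ell)$, the squared bias of $\hat p_\ell$ is at most $C_3^\ell T^{-1/(1+\tau)}$. By (4), its variance is at most $C\ell C_3^\ell T^{-1/(1+\tau)}$. Put
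$$\delta=T^{-1}+\max_{j=2,3}\|\hat p_{jn}-p_{jn}\|.$$
Passing to the weighted norm costs a factor of at most $C_q^{3H}$ in the square. So
$$\mathbf E[\delta^2;\ \text{data regular}]\le C\,T^{-\frac1{1+\tau}+\varepsilon}.\tag{8}$$

**Step 3: a bounded shift exists.** For $j=2,3$ define $P_j:\mathcal W\to\mathcal W^{\otimes(j-1)}$ by pairing $a\in\mathcal W$ with the first factor of $p_{jn}$. Given $a$, consider the signed measure
$$s=\int\frac{a(u)\,\pi M(u)}{q^{\otimes H}(u)}\,\gamma^n(du).$$
It satisfies $|s|\le\|a\|\,\|p_n\|\le G^{1/2}\|a\|$. Also $\mathcal E_H(s,1)=\|P_2a\|^2$ and $\mathcal E_{2H}(s,1)=\|P_3a\|^2$. By (7),
$$\|P_3a\|^2\le G^2\big(\|P_2a\|^2+T^{-4}\|a\|^2\big)=G^2\|Ra\|^2,\qquad R=(P_2^*P_2+T^{-4}I)^{1/2}.$$
Thus $\|P_3R^{-1}\|_{\rm op}\le G$. Also $\|R^{-1}P_2^*\|_{\rm op}\le1$ and $\|R^{-1}\|_{\rm op}\le T^2$. The operator $S_*=P_3R^{-2}P_2^*$ therefore satisfies
$$\|S_*\|_{\rm op}\le G,\qquad\|P_3-S_*P_2\|_{\rm op}=T^{-4}\|P_3R^{-2}\|_{\rm op}\le GT^{-2}.$$

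Let $\Pi$ be the orthogonal projection of $\mathcal W$ onto $V$. The restriction of $(\Pi\otimes\Pi)S_*$ to $V$ is feasible in (2). Since $\hat p_{jn}\in V^{\otimes j}$, its objective value is
$$\big\|\Pi^{\otimes3}\big(\hat p_{3n}-(I\otimes S_*)\hat p_{2n}\big)\big\|\le(1+G)\delta+\|(P_3-S_*P_2)\Pi\|_{\rm HS}\le2G\delta+GT^{-2}\sqrt N\le3G\delta.$$
The tolerance in (2) is at most $T^{-2}(G+\delta)\le2\delta$. Extend $\hat S$ by zero on $V^\perp$. Replacing the estimates by the true densities costs another $2G\delta$, so
$$\|p_{3n}-(I\otimes\hat S)p_{2n}\|\le7G\delta.\tag{9}$$

**Step 4: the fitted shift is correct after long pasts.** Define
$$\varphi(z)=p_{2n}(\cdot|z)-\hat S\,p_n(\cdot|z)\in\mathcal W^{\otimes2}.$$
Then $\|\varphi\|_\infty\le2G^2\le2T$. For $j\ge2$, the Markov property gives
$$r_j:=p_{(j+1)n}-(I^{\otimes(j-1)}\otimes\hat S)p_{jn}=\pi M(u_1)\cdots M(u_{j-1})\varphi,$$
where $u_1,\dots,u_{j-1}$ are the first $j-1$ words. So $\|r_j\|^2=\mathcal E_{(j-1)H}(\pi,\varphi)$.

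Inequality (9) bounds $\|r_2\|$. Then (7), now with $s=\pi$, gives $\|r_j\|\le9G^j\delta$ for all $j\ge2$. By the definition of $\tilde p_{j+1}$,
$$\|p_{(j+1)n}-\tilde p_{j+1}\|\le\|r_j\|+G\,\|p_{jn}-\tilde p_j\|.$$
Induction from $\|p_{2n}-\tilde p_2\|\le\delta$, together with (6), yields
$$\|p_{Jn}-\tilde p_J\|\le9JG^J\delta\le CT^\varepsilon\delta.\tag{10}$$

**Step 5: from densities to prediction.** We keep the data fixed and take expectations over the test trajectory. Let $u$ be its last $JH-1$ blocks. Write $p(u)$ for their density and $\mathbf q=q^{\otimes(JH-1)}$. From (10), $q\le C_q$ and Jensen's inequality,
$$\iint\frac{\big(g(u,y)-p(u)p(y|u)\big)^2}{\mathbf q(u)}\le CT^{2\varepsilon}\delta^2.$$
Call $u$ *typical* if $\mathbf q(u)\le T^\varepsilon p(u)$. By (5), Lemma 3 and (6), the probability of an atypical $u$ is at most $T^{-\varepsilon\theta}\Lambda^{JH}\le1/T$. With $\Delta(u)=\|g(u,\cdot)/p(u)-p(\cdot|u)\|_{L^2}$ we obtain
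$$\mathbf E[\Delta(u)^2;\ u\text{ typical}]\le CT^{3\varepsilon}\delta^2.$$

Write $\mathsf h(a,b)=\|\sqrt a-\sqrt b\|_{L^2}$, and let $p=p(\cdot|u)$ and $a=g_+(u,\cdot)/p(u)$. Where $\Xi_{\mathsf Y}\le T^\varepsilon$ we use $(\sqrt p-\sqrt a)^2\le(p-a)^2/p$. Elsewhere we use $(\sqrt p-\sqrt a)^2\le|p-a|\le(p-a)^2+1$. All moments of $\Xi_{\mathsf Y}$ are finite, so
$$\mathsf h^2(p,a)\le T^\varepsilon\Delta(u)^2+\gamma_{\mathsf Y}(\Xi_{\mathsf Y}>T^\varepsilon)\le T^\varepsilon\Delta(u)^2+C/T.$$
Normalizing $a$ at most doubles $\mathsf h(p,a)$. Mixing with the constant density moves it by at most $2/T$ in $L^1$.

Let $p_\infty=p(\cdot|o_{\le0})$. For each $y$, apply Lemma 4 with $b(z)$ the density of $y_1$ at $y$ given $Z_0=z$. This function is bounded by $\Xi_{\mathsf Y}(y)$. Since $Jn-m\ge c_0\log T$, integrating over $y$ gives $\mathbf E\|p_\infty-p\|_{L^1}\le C/T$. As $\mathsf h^2$ is bounded by the $L^1$ distance,
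$$\mathbf E\,\mathsf h^2(p_\infty,\hat{\mathfrak f})\le C\big(T^{4\varepsilon}\delta^2+1/T\big).$$

For $t\ge0$ we have $t\log t-t+1\le C(\sqrt t-1)^2(1+\log_+t)$. Apply this to $t=p_\infty/\hat{\mathfrak f}\le T\,\Xi_{\mathsf Y}$. On $\{\Xi_{\mathsf Y}\le T\}$ the logarithm is at most $2\log T$. On the complement,
$$\big(\sqrt{p_\infty}-\hat{\mathfrak f}^{1/2}\big)^2\log_+t\le2\,\Xi_{\mathsf Y}\log\Xi_{\mathsf Y}\le2\,\Xi_{\mathsf Y}^3/T.$$
Therefore $\mathbf{KL}(p_\infty\|\hat{\mathfrak f})\le C\,\mathsf h^2(p_\infty,\hat{\mathfrak f})\log T+C/T$.

Now average over the data and use (8). Irregular data contribute at most $C\log T/T$. The result is $CT^{-1/(1+\tau)+6\varepsilon}$.

**Step 6: running time.** The histogram and the coefficients cost $O(TN)$ operations. Each entry of the Gram matrix of $V$ in $\mathcal W$ is a product of $H$ integrals over blocks. Each of these is a finite sum of products of integrals over single cells.

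In orthonormal coordinates, (2) minimizes a convex function of at most $N^3$ variables over an operator norm ball. The objective varies by at most $2G\|\hat p_{2n}\|$ on this ball. The ellipsoid method therefore reaches the tolerance in $(N\log T)^{O(1)}$ operations.

The tensor $\tilde p_J$ is never formed. To predict, we keep one vector in $V$, apply $\hat S$, evaluate the first factor at the next word, and repeat. This takes $O(JN^3)$ operations. ∎

## D Proof of Theorem 3 and Theorem 4

**The chain of a DRGP.** Let $Z_t$ collect all hidden values, inputs and outputs of the $t$-th group of $\max(H_h,H_x)$ time steps. This is a Markov chain. Its observed part consists of the inputs and outputs, and the $\mathsf Y$-coordinate is the first output of the group. By stationarity, a predictor of this coordinate can be used at every time step. Grouping changes $T$ by a constant factor.

As reference measures we take the uniform law for each input and $\mathcal N(0,\sigma_l^2I)$ for each $h_k^{(l)}$. Then
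$$\kappa(z,z')=\prod_{k,l}\exp\bigg(\frac{\langle f^{(l)}(\mathbf x_k^{(l)}),h_k^{(l)}\rangle}{\sigma_l^2}-\frac{|f^{(l)}(\mathbf x_k^{(l)})|^2}{2\sigma_l^2}\bigg),$$
where $k$ runs over the steps in $z'$.

**(A1)** holds with $\Xi=\prod_{k,l}\exp\big((B|h_k^{(l)}|+B^2)/\sigma_l^2\big)$.

**(A2).** For Lipschitz layers, the functions $\kappa(z,\cdot)$ are equicontinuous on compact sets, uniformly over $z$ and over the class. They are dominated by $\Xi$, so the Arzelà–Ascoli theorem gives (A2). If $L=H_h=H_x=1$, then $\kappa(z,\cdot)$ depends on $z$ only through the bounded vector $f^{(1)}(h,x)\in\mathbb R^d$. This dependence is $\sigma_1^{-1}$-Lipschitz in $L^1$, which again gives (A2).

**(A3).** Let $\tau>Q/(2\beta)$ and $\sigma=\sigma_{L+1}$. For one time step we use the orthonormal Legendre and Hermite products $\mathrm{Le}_i(x)\,\mathrm{He}_r(y/\sigma)$, with $i\in\mathbb N_0^Q$ and $r\in\mathbb N_0$. Their weights are $(1+|i|)^{2\beta}4^{r/\tau}$. For a group we take tensor products.

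Hypercontractivity gives $\|\mathrm{He}_r\|_4\le3^{r/2}$. By Cauchy–Schwarz, the Gaussian integral of $\mathrm{He}_r^2e^{C|y|}$ is at most $C3^r$. The first condition in (A3) follows from
$$\sum_{i,r}(1+|i|)^{-2\beta\tau}(3/4)^r<\infty.$$

For the second condition, consider $K$ consecutive time steps and put $\mu_k=f^{(L+1)}(\mathbf x_k^{(L+1)})$. Given the hidden values and the inputs, the outputs are independent with laws $\mathcal N(\mu_k,\sigma^2)$. The Hermite coefficients of the window density are therefore
$$c_{\mathbf r}(x_{1:K})=\mathbf E\bigg[\prod_{k=1}^K\frac{(\mu_k/\sigma)^{r_k}}{\sqrt{r_k!}}\ \bigg|\ x_{1:K}\bigg].$$
Write this as an integral against the Gaussian transition densities of the hidden values. The result is averaged over the variables before time $1$, which are independent of $x_{1:K}$.

The inputs occur only in the first-layer densities. Each input occurs in at most $H_x$ of them, and each of them contains at most $H_x$ inputs. Apply a derivative $\partial$ of order at most $\beta$ in each $x_k$. Leibniz's rule gives at most $H_x^{\beta K}$ terms, in which every density is differentiated at most $\beta H_x$ times. Such a derivative is bounded by the density times $C(1+|h-f^{(1)}|)^{\beta H_x}$, and this has integral at most $C$. Integrating backwards in time gives
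$$|\partial c_{\mathbf r}|\le C^K\prod_k\frac{(B/\sigma)^{r_k}}{\sqrt{r_k!}}.$$

The Legendre coefficients of a function $c$ satisfy $\sum_i(1+|i|)^{2\beta}\langle c,\mathrm{Le}_i\rangle^2\le C\|c\|^2_{H^\beta}$. Indeed, on $[-1,1]$ the $\beta$-th derivatives of the $\mathrm{Le}_i$, $i\ge\beta$, are orthogonal for the weight $(1-x^2)^\beta$, with squared norms $(i+\beta)!/(i-\beta)!$. This is applied in each coordinate. The $K$-th tensor power of the inequality bounds the weighted sum in (A3) by
$$C^K\Big(\sum_r\frac{4^{r/\tau}(B/\sigma)^{2r}}{r!}\Big)^K,$$
and the series converges.

Theorem 2, with $\tau$ close to $Q/(2\beta)$ and a smaller $\varepsilon$, now gives the upper bound. If $\beta$ is large, then $N$ is an arbitrarily small power of $T$, which gives the almost linear running time.

**Lower bounds.** Let $f^{(1)}=(\psi(x_{k-1}),0,\dots,0)$. Let each further layer apply $\tanh$ to the first coordinate of the current value of the layer below. Then $y_k$ arises from $\psi(x_{k-1})+\sigma_1\xi$ through a fixed channel. Moreover,
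$$\mathbf P(y_k>0\,|\,\text{past})=\Psi(\psi(x_{k-1})),$$
where $\Psi$ is fixed and has a continuous positive derivative.

Take a learner's predicted probability of $\{y>0\}$, clip it to $\Psi([-B,B])$ and apply $\Psi^{-1}$. As a function of the last input, this is an estimator of $\psi$. It is based on at most $2T$ Gaussian regression samples, counting the predictor's memory. By Pinsker's inequality, its squared $L^2$ risk is at most $C$ times the expected excess risk.

Constant functions $\psi$ give the parametric lower bound $c'/T$. If $H_x=1$, then $\psi$ may range over a $C^\beta$ ball, for which the minimax risk is at least of order $T^{-2\beta/(2\beta+Q)}$ (Stone, 1982). This proves Theorem 3. ∎

**Proof of Theorem 4.** Let $\gamma$ be uniform on the alphabet $\mathsf O=\mathsf Y$. Then $\kappa(z,z')=|\mathsf O|\,t(h,h')\,\mathbf P(o'|h')$. So (A1) holds with a constant envelope, and (A2) follows from compactness and the modulus of continuity. Assumption (A3) holds for every $\tau>0$, with any orthonormal basis and $w_i=1$. Apply Theorem 2 with small $\tau$ and $\varepsilon$. ∎

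## E Proof of Theorem 5

Suppose a polynomial-time learner has excess risk $O(T^{-a})$. Choose an integer $s$ with $a(s-1)>2\beta^2$, and take $\ell$ and $P$ from (A4). We have $\ell\ge2$, since for $\ell=1$ repeated tuples give a distinguisher. We shift the index of the inputs so that $h_t=f^{(1)}(h_{t-1},x_t)$. The predictor of $y_t$ then sees $x_t$.

**The system.** Split $[0,1]$ into $\ell$ equal *zones*, and each zone into $\lfloor N/\ell\rfloor$ equal *cells*. Number all cells consecutively by elements of $\{1,\dots,N\}$.

Let $\psi_z:[0,1]\to[0,1]$ be a sum of smooth bumps that equals $z_i$ on the middle half of cell $i$. Let $\chi_j$ be the sum, over the cells of zone $j$, of translates of one smooth bump. This bump has values in $[0,1]$, is supported in the middle half of the cell, and equals $1$ on the middle quarter. Put
$$b(x',x)=\sum_{j<\ell}\chi_j(x')\chi_{j+1}(x)\in[0,1].$$
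The derivatives of $\psi_z$ and $b$ up to order $\beta$ are $O(N^\beta)$.

Fix a smooth bounded function $\iota$ with bounded derivatives, $|\iota'|\le1$, and $\iota(v)=v$ on $[0,1]$. With $\delta=c_2N^{-\beta}$ define
$$f^{(1)}\big((v,w,x'),x\big)=\Big(\tfrac14\iota(v)+\delta\,\psi_z(x),\ \ \tfrac14\iota(w)+\delta\,b(x',x),\ \ x\Big).$$
For small $c_2$ this is a $\frac12$-contraction in the state. Its derivatives up to order $\beta$ are bounded by a constant $B$ that depends only on $\beta$. The stationary state satisfies
$$v_t/\delta=\sum_{i\ge0}4^{-i}\psi_z(x_{t-i}),\qquad w_t/\delta=\sum_{i\ge0}4^{-i}b(x_{t-i-1},x_{t-i}).$$

Let $\Gamma$ be smooth with values in $[0,1]$, equal to $0$ up to $\frac43-4^{2-\ell}$ and equal to $1$ from $\frac43-\frac134^{2-\ell}$ on. Call $t$ *active* if $\Gamma(w_t/\delta)>0$.

At an active time, the first $\ell-1$ terms of $w_t/\delta$ are positive. So $x_{t-\ell+1},\dots,x_t$ lie in middle halves of cells of the zones $1,\dots,\ell$, in this order. In particular, the windows of different active times are disjoint. If the last $\ell$ inputs lie in middle quarters in this order, then $\Gamma(w_t/\delta)=1$. This event, which we call $\mathcal G$, has probability $(4\ell)^{-\ell}$.

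At an active time, $v_t/\delta$ lies in $\sum_{i<\ell}4^{-i}\psi_z(x_{t-i})+[0,\frac134^{1-\ell}]$, and the $\psi_z(x_{t-i})$ are bits. These intervals are disjoint for different bit strings. So there is a smooth compactly supported function $D$, independent of $N$, such that $D(v_t/\delta)$ is the label of the tuple of cells in the window. Put
$$f^{(2)}(v,w,x')=\lambda\,D(v/\delta)\,\Gamma(w/\delta),\qquad\lambda=c_3\delta^\beta.$$
For small $c_3$ the system lies in the class, and $\lambda$ is of order $N^{-\beta^2}$.

**The distinguisher.** Keep the tuples whose $j$-th entry is a cell of zone $j$ for every $j$. They are independent and uniform among such tuples. With probability tending to one, their number is of order $N^s$. Put $T=N^{s-1}$.

A uniform input consists of a zone, a cell in this zone, and an offset within the cell. The values $\Gamma(w_t/\delta)$ depend only on zones and offsets, so we draw these first. For each active window we take the cells from a fresh tuple. All other cells are drawn uniformly.

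The mean output is $\lambda\,\Gamma(w_t/\delta)$ times the given label at active times, and zero otherwise. We add standard Gaussian noise. If the labels come from $z$, this is a stationary trajectory of the system. Because of the output noise, truncating the series and the real numbers after polynomially many digits changes the law seen by the learner by $o(1)$ in total variation.

Train the learner on such a trajectory of length $T$. With fresh tuples, generate a test history of length $T$, conditioned on $\mathcal G$ at its end. Withhold the label of the last window. Guess that this label is $1$ if the predicted probability of $\{y>0\}$ is closer to $\mathbf P(\mathcal N(\lambda,1)>0)$ than to $1/2$. Accept if the guess is right.

If the labels come from $z$, the true predictive law is $\mathcal N(\lambda\cdot\text{label},1)$. By Pinsker's inequality, a wrong guess implies a divergence of at least a constant times $\lambda^2$. The probability of a wrong guess is therefore
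$$O\big((4\ell)^\ell\,T^{-a}\lambda^{-2}\big)=O\big(N^{2\beta^2-a(s-1)}\big)\to0.$$
If the labels are fair bits, the withheld label is independent of the guess, and we accept with probability $\frac12+o(1)$. The advantage tends to $1/2$, which contradicts (A4). ∎
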